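# Exact Uniform Convergence of Interpolators from the Training Data Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharp generalization bounds known for interpolators assume a particular data distribution and are written in terms of its covariance. Bartlett and Long (2021) asked whether good data-dependent bounds exist, and Belkin (2021) gave reasons to doubt it. We construct such a bound for linear and kernel regression. It has three properties: 1) it is an explicit function of the kernel matrix, the labels and the norm of the predictor; 2) it holds for every distribution and all predictors at once, after an unavoidable trimming of an $\epsilon$-fraction of test points; 3) on a broad class of distributions, it asymptotically equals the test error of the worst interpolator of that norm, constant included. The proof passes to the Lagrangian dual of the worst-case problem and shows that the optimal multiplier has the same effect as discarding part of the training set.

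## 1 Introduction

Interpolating noisy labels puts an unusual demand on a generalization bound. The test error is at least the noise level, and the trivial predictor is often only a small factor worse. A bound that loses a constant factor then says nothing. Belkin (2021) observed that no general bound is this precise, and that its capacity term would somehow have to know the noise level.

Bartlett and Long (2021) proved, under a mild monotonicity condition, that excess risk bounds depending only on the predictor and the sample size must sometimes be very loose. They asked whether fine knowledge of the distribution is necessary. The sharp uniform bounds found since (Koehler et al., 2021; Zhou et al., 2021) use such knowledge. This leaves the following open.

> **Question:** Can a bound that is computed from the training data, and valid for every distribution, give the exact worst-case test error of low-norm interpolators?

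We answer yes for linear and kernel regression with the square loss. We compare two quantities:

- $T(A)$: the largest test error of an interpolator with squared norm at most $A$. No bound on this class can be smaller, even one that knows the distribution.
- $\widehat T(A)$: a statistic of the $n$ training points, essentially

$$\widehat T(A)=\min_k\ \frac{\hat v_k}{n-k}\,(A-A_k).$$

Here $A_k$ is the squared norm needed to interpolate the first $k$ points. The number $\hat v_k$ is read from the kernel matrix after $k$ steps of Cholesky elimination. Our findings are as follows.

1. **Validity for every distribution.** $\widehat T$ bounds the trimmed test error of all interpolators simultaneously. We assume no moments, no boundedness and no model for the labels.
2. **Exactness at every norm.** Under moment, concentration and spectral conditions, $\widehat T(A)/T(A)\to1$ uniformly over $A>\alpha A_n$, for any $\alpha>1$. At $A=A_n$, the bound recovers the test error of the minimum norm interpolator. Both benign and tempered overfitting are covered.
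3. **Limits of observability.** The trimming cannot be removed. Without our condition on the top eigenvalue, there are Gaussian models in which no statistic estimates $T(A)$.

The first two results also hold for the sublevel sets of the ridge objective.

Our starting point is the method of Yang, Bai and Mei (2021). They compute $T$ in a random features model by using strong duality to turn it into a resolvent. That resolvent contains a term $-\ell\Sigma$, where $\Sigma$ is the unknown population covariance. We show that this term cancels the effect of the last $n-k$ samples, where $\ell\approx(n-k)/\hat v_k$. What remains is regression on the first $k$ samples, which is observable.

### 1.1 Related work

**Uniform convergence of interpolators.** After the negative results of Nagarajan and Kolter (2019), Zhou et al. (2020) introduced $T$ and evaluated it, also by duality, in one Gaussian model. The distribution-free bound of Srebro et al. (2010) loses large constants and logarithms. Koehler et al. (2021) and Zhou et al. (2021) removed these losses for Gaussian data. Their bounds involve $\Sigma$, and their localized forms also involve the true regression vector. To our knowledge, no earlier bound computed from the data is known to attain $T$ across the spectra treated here, even for Gaussian features.

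**Guarantees for a single predictor.** The minimum norm interpolator has been analyzed under distributional assumptions (Bartlett et al., 2020; Barzilai and Shamir, 2026) and by deterministic perturbation (Raginsky and Recht, 2026). Generalized cross-validation estimates the risk of ridge regression (Wei et al., 2022; Misiakiewicz and Saeed, 2024). These results do not determine the worst predictor in a class.

**Techniques.** Building a prior from part of the sample is familiar in PAC-Bayes theory (Ambroladze et al., 2006; Dziugaite et al., 2021). Our validity proof adapts the barrier method (Batson et al., 2012; Srivastava and Vershynin, 2013; Chafaï and Tikhomirov, 2018). The sharp version of that method assumes tail bounds for all projections of the data, which we replace by two observable numbers. Our exactness proof follows a resolvent as samples are added, in the spirit of Sollich (1999). It resembles the equivalence between subsampling and ridge regularization (Patil and Du, 2023).

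## 2 Problem formulation

### 2.1 Model setup

Let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(x,y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. For a kernel method, $x$ is the feature vector. Fix $\lambda\ge0$ and define

$$J_k(w)=\|w\|^2+\lambda^{-1}\sum_{i\le k}(\langle w,x_i\rangle-y_i)^2,\qquad A_k=\min_wJ_k(w),$$

with minimizer $\hat w_k$. When $\lambda=0$, $J_k(w)$ is $\|w\|^2$ if $w$ interpolates the first $k$ points and $+\infty$ otherwise.

**Worst-case test error.** Let

$$R(w)=\mathbb E(\langle w,x\rangle-y)^2,\qquad T(A)=\sup\{R(w):J_n(w)\le A\}.$$

**Trimmed test error.** Let

$$R_\epsilon(w)=\inf\big\{\mathbb E[\omega(x,y)(\langle w,x\rangle-y)^2]:\ 0\le\omega\le1,\ \mathbb E\omega\ge1-\epsilon\big\}.$$

If $|y|\le1$, the predictor clipped to $[-1,1]$ has risk at most $R_\epsilon(w)+4\epsilon$. If $y=\pm1$, its misclassification rate is at most $R_\epsilon(w)+\epsilon$.

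### 2.2 The data-dependent bound

Let $K=(\langle x_i,x_j\rangle)_{i,j\le n}$. Let $S^{(k)}$ be the Schur complement of the leading $k\times k$ block of $K+\lambda I$, using a pseudoinverse if needed. Define

$$\hat v_k=\max\Big\{\max_iS^{(k)}_{ii},\ \ \epsilon^{-8}\Big(\frac1{n-k}\sum_{i\ne j}\big(S^{(k)}_{ij}\big)^4\Big)^{1/4}\Big\}.\tag{1}$$

With $N=\lceil1/\epsilon\rceil$ and $\mathcal K=\{\lfloor in/N\rfloor:0\le i<N\}$, the bound is

$$\widehat T_\epsilon(A)=(1+\epsilon)\min_{k\in\mathcal K}\frac{\hat v_k}{n-k}(A-A_k),\qquad A\ge A_n.\tag{2}$$

One Cholesky factorization computes all its ingredients. The first term in (1) is the largest predictive variance of the remaining points. The second detects near-duplicates among them, and it is asymptotically negligible under the assumptions of Section 4.1.

## 3 Power laws and obstructions

### 3.1 Benign and tempered overfitting

Take $\lambda=0$, Gaussian features with covariance eigenvalues $\sigma_i$, and independent standard normal labels. Let $\kappa_k$ solve $\sum_i\sigma_i/(\sigma_i+\kappa_k)=k$. The usual deterministic equivalents (see Cheng and Montanari, 2024) read $\hat v_k\approx k\kappa_k$ and $A_k\approx1/\kappa_k$. If $\kappa_{tn}/\kappa_n\to t^{-a}$, then (2) becomes

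$$T(\alpha A_n)\approx\inf_{0<t<1}\frac{\alpha t^{1-a}-t}{1-t}.$$

The benign spectrum $\sigma_i=i^{-1}\log^{-2}(i+1)$ has $a=1$, and the value is $\alpha$. For $\sigma_i=i^{-2}$ we have $a=2$, and the value is $2\alpha+2\sqrt{\alpha^2-\alpha}$. In the latter case the plain trace bound $A\operatorname{tr}\Sigma/n$ diverges, as noted by Wang et al. (2024). In both cases the bound learns the noise level from the growth of $A_k$.

**Remark on these formulas.** They illustrate (2) by substituting standard learning curves, which we do not reprove. No proof below uses them.

### 3.2 Three obstructions

**Trimming is necessary.** Replace the label by a huge value with probability $n^{-2}$. The sample is unchanged with high probability, while $R(w)$ becomes arbitrarily large.

**The second term of (1) cannot be dropped.** Let $\lambda=0$ and $y=0$, and let $x$ be uniform on $n/2$ orthonormal vectors. The sum $w$ of the unobserved vectors interpolates, with $\|w\|^2/n\to e^{-2}/2$ and $R_\epsilon(w)\to e^{-2}-\epsilon$. Without the second term, $k=0$ would give the false bound $(1+\epsilon)e^{-2}/2$.

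**$T$ is not always observable.** Let $\lambda=0$, $y=0$ and $x\sim\mathcal N(0,I_{2n}+\theta uu^\top)$, where the unit vector $u$ is drawn uniformly once. If $P$ projects onto the null space of the data, then $T(1)=1+\theta\|Pu\|^2$. By the Sherman–Morrison formula,

$$\|Pu\|^2=\big(1+(1+\theta)g^\top(ZZ^\top)^{-1}g\big)^{-1}\to\frac1{2+\theta},$$

where $g\in\mathbb R^n$ and $Z\in\mathbb R^{n\times(2n-1)}$ are independent standard Gaussians. So $T(1)$ tends to $1$ for $\theta=0$ and to $4/3$ for $\theta=1$. For $\theta<\sqrt2$, the law of the sample is mutually contiguous with its law at $\theta=0$ (Onatski et al., 2013). Hence no statistic is consistent in both cases.

## 4 Main theorem

### 4.1 Assumptions for exactness

Validity needs no assumption. For exactness we let $n\to\infty$, and allow $\lambda$ and the distribution to vary with $n$. Assume finite second moments. Let $\Sigma=\mathbb Exx^\top$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and put $\tau_s=\lambda+\sum_{i>s}\sigma_i$.

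**Assumption 1 (Kurtosis).** For a constant $\nu$, every $f=\langle w,x\rangle-ty$ with $w\in\mathcal H$ and $t\in\mathbb R$ satisfies $\mathbb Ef^4\le\nu(\mathbb Ef^2)^2$.

**Assumption 2 (Spectrum).** We have $\tau_n>0$, $\tau_{cn}=O(\tau_n)$ for each fixed $c>0$, and $n\sigma_1/\tau_n\to\infty$.

**Assumption 3 (Concentration).** There are positive $\delta_n\to0$ such that, whenever $0\preceq B\preceq(I+n\Sigma/\tau_n)^{-1}$,

$$\mathbb P\big(|\langle x,Bx\rangle-\operatorname{tr}\Sigma B|>\delta_n\tau_n\big)\le\delta_n/n.$$

Assumptions 1 and 3 hold, for example, in the following setting. The whitened features have independent centered coordinates with bounded eighth moments (use Bai and Silverstein, 2010, Lemma B.26). The label is linear plus an uncorrelated residual of bounded kurtosis, which may depend on $x$.

Assumption 2 holds for $\sigma_i\asymp i^{-a}$ and for $\sigma_i\asymp i^{-1}\log^{-a}(i+1)$, with $a>1$ and $\lambda=o(n)$. The last example of Section 3.2 meets every condition except $n\sigma_1/\tau_n\to\infty$.

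### 4.2 From the Lagrangian form to subsamples

**Proposition 1 (Strong duality).** Assume finite second moments. For each $A>A_n$ there is $b=b(A)\ge0$ such that

$$R(w)\le T(A)+b\,(J_n(w)-A)\quad\text{whenever }J_n(w)<\infty.\tag{3}$$

Thus $T$ is the lower envelope of all valid bounds that are affine in $J_n$. The next proposition produces one affine bound from each subsample.

**Proposition 2.** There is an absolute constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-30}$, $\lambda\ge0$ and $k\in\mathcal K$. For every distribution, with probability at least $1-\epsilon^2/2$,

$$R_\epsilon(w)\le(1+\epsilon)\frac{\hat v_k}{n-k}\,(J_n(w)-A_k)\quad\text{whenever }J_n(w)<\infty.$$

Conversely, each optimal affine bound is nearly matched by a subsample.

**Proposition 3.** Let Assumptions 1–3 hold and fix $\alpha>1$. There is a constant $C$ such that, for each fixed $\epsilon\le1/C$, the following holds with probability tending to one. For every $A>\alpha A_n$, some $k\in\mathcal K$ satisfies

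$$\frac{\hat v_k}{n-k}\le(1+C\epsilon)\,b(A),\qquad b(A)\,(A-A_k)\le T(A).$$

### 4.3 Validity and exactness

**Theorem 1.**

(a) Let $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-30}$ and $\lambda\ge0$. For every distribution, with probability at least $1-\epsilon$,

$$R_\epsilon(w)\le\widehat T_\epsilon(J_n(w))\quad\text{whenever }J_n(w)<\infty.$$

(b) Let Assumptions 1–3 hold and fix $\alpha>1$. There is a constant $C$ such that, for each fixed $\epsilon\le1/C$, with probability at least $1-\epsilon-o(1)$,

$$(1-\sqrt{\nu\epsilon})\,T(A)\le\widehat T_\epsilon(A)\le(1+C\epsilon)\,T(A)\quad\text{for all }A>\alpha A_n.$$

(c) Under Assumptions 1–3, $A_n<\infty$ with probability tending to one, and for every $\zeta>0$,

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\ \mathbb P\big(|\widehat T_\epsilon(A_n)-R(\hat w_n)|>\zeta\,\mathbb Ey^2\big)=0.$$

The propositions are proved in Appendices B–D, and the theorem in Appendix E.

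## 5 Discussions

**Scope and constants.** We treat fixed features, a Hilbert norm and the square loss. The question remains open for trained deep networks. The powers of $\epsilon$ are far too large for numerical use, and we have not optimized them.

**Relationship with Bartlett and Long (2021).** Their lower bound concerns excess risk bounds that do not see the sample, so it does not apply to (2). Their hard instance repeats inputs, which the predictor conceals but the kernel matrix reveals. Theorem 1 shows that access to the sample is enough for a bound to be valid everywhere and exact on regular distributions.

**Relationship with Yang et al. (2021).** They derive a deterministic limit for $T$ in a specified model, conditionally on invertibility and exchange-of-limits hypotheses. We use their reduction to a resolvent to estimate $T$ when the model is unknown. The invertibility that we need is proved in Appendix D.

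## A Definitions used in the proofs

For a self-adjoint operator $B$, write $B(w)=\langle w,Bw\rangle$. For bounded $G\succeq0$, let

$$q_G(w)=\min\{\|h\|^2:G^{1/2}h=w\}\in[0,\infty].$$

This equals $\langle w,G^{-1}w\rangle$ when $G$ is invertible. We have $G\preceq G'$ if and only if $q_G\ge q_{G'}$.

For bounded self-adjoint $B$ with $I+G^{1/2}BG^{1/2}$ positive and invertible, and for a vector $z$, define

$$G[B]=G^{1/2}(I+G^{1/2}BG^{1/2})^{-1}G^{1/2},\qquad G|z=G-\frac{Gzz^\top G}{\lambda+G(z)}.$$

We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Direct computation gives

$$q_{G[B]}(w)=q_G(w)+B(w),\qquad q_{G|z}(w)=q_G(w)+\lambda^{-1}\langle w,z\rangle^2,\tag{4}$$

$$G-G[B]=GB\,G[B]\preceq GBG,\tag{5}$$

$$\min_h\big\{q_G(h)+\lambda^{-1}(e+\langle h,z\rangle)^2\big\}=\frac{e^2}{\lambda+G(z)}.\tag{6}$$

By (4), the two operations commute.

Set $P_0=I$ and $P_{j+1}=P_j|x_{j+1}$. When $A_k<\infty$,

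$$J_k(w)=A_k+q_{P_k}(w-\hat w_k),\qquad S^{(k)}_{ij}=\langle x_i,P_kx_j\rangle+\lambda1_{i=j}\quad(i,j>k).\tag{7}$$

Finally, let $z,z'$ be bounded and i.i.d., and let $M=\mathbb Ez^{\otimes4}$. For $0\preceq B\preceq LI$,

$$\mathbb E\langle z,Bz'\rangle^4=\langle M,B^{\otimes4}M\rangle\le L^4\|M\|^2=L^4\,\mathbb E\langle z,z'\rangle^4.\tag{8}$$

## B Proof of Proposition 1

We use the S-lemma (Pólik and Terlaky, 2007). Let $f,g$ be quadratic functions on $\mathbb R^p$ such that $g<0$ somewhere and $g\le0$ implies $f\ge0$. Then $f+bg\ge0$ everywhere, for some $b\ge0$.

Apply this to $f=T(A)-R$ and $g=J_n-A$ on each finite-dimensional affine subspace of $\{J_n<\infty\}$ containing $\hat w_n$. Evaluating at $\hat w_n$ shows that the valid multipliers form a nonempty closed subset of $[0,T(A)/(A-A_n)]$. These sets have the finite intersection property, so they share a point. ∎

## C Proof of Proposition 2

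### C.1 A barrier lemma

**Lemma 1.** Let $z,z',z_1,\dots,z_m$ be i.i.d. with $\lambda+\|z\|^2\le1$, and put $\psi=m\,\mathbb E\langle z,z'\rangle^4$. Let $0<\eta\le1/10$, $1\le L\le\eta m$ and $c=(1-\eta)/(1+2\eta)$. There is a function $\omega$ with values in $[0,1]$, depending on $z_1,\dots,z_m$, such that for all $w$

$$cm\,\mathbb E_z[\omega(z)\langle w,z\rangle^2]\le\|w\|^2+\lambda^{-1}\sum_{i\le m}\langle w,z_i\rangle^2.\tag{9}$$

Moreover, averaging over both $z$ and the sample,

$$\mathbb E[1-\omega(z)]\le\frac{L^4\psi}{\eta^2}+\frac2{\eta L}.$$

*Proof.* In this proof, $\Sigma=\mathbb Ezz^\top$ and $t=m/L\ge1/\eta$.

**Construction.** Start from $G_0=I$. Given $G_j\succeq0$, put $\tilde G_j=G_j[t\Sigma]$ and $d_j(z)=\|\Sigma^{1/2}G_jz\|^2$. Let $\Omega_j$ be the set of $z$ satisfying

$$\text{(i) }\ \lambda+\tilde G_j(z)\le1+\eta,\qquad\text{(ii) }\ t\,d_j(z)\le\eta.$$

Put $\Sigma_j=c\,\mathbb E_z[1_{\Omega_j}zz^\top]\preceq\Sigma$. By (ii),

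$$\|\Sigma_j^{1/2}G_j\Sigma_j^{1/2}\|\le\|\Sigma^{1/2}G_j\Sigma_j^{1/2}\|_F\le\sqrt{\eta/t}\le\eta.\tag{10}$$

So $H_j=G_j[-\Sigma_j]$ is well defined, and $H_j\preceq G_j/(1-\eta)$. Set $G_{j+1}=H_j|z_{j+1}$ and $\omega=m^{-1}\sum_{j<m}1_{\Omega_j}$. By (4), inequality (9) is exactly the statement $q_{G_m}\ge0$.

It remains to bound how often (i) and (ii) fail. By (5), every $z$ satisfying (i) has

$$\lambda+H_j(z)\le\frac{1+\eta+t\,d_j(z)}{1-\eta}.\tag{11}$$

On $\Omega_j$, the right side is at most $1/c$.

**Condition (i).** Let $\tilde H_j=H_j[t\Sigma]\preceq H_j$. At most $m\Sigma$ has been subtracted in forming $H_j$, and $q_{H_j}\ge0$. Hence

$$q_{\tilde H_j}(w)\ge L^{-1}\big(q_{H_j}(w)+m\Sigma(w)\big)\ge L^{-1}\|w\|^2,$$

that is, $\tilde H_j\preceq LI$. We have $\tilde G_j=\tilde H_j[\Sigma_j]$ and $\tilde G_{j+1}=\tilde H_j|z_{j+1}$. So (5) and (11) give

$$\tilde G_{j+1}-\tilde G_j\preceq\tilde H_j\big(\Sigma_j-c\,1_{\Omega_j}(z_{j+1})\,z_{j+1}z_{j+1}^\top\big)\tilde H_j.$$

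The right side is a martingale difference. Therefore $\tilde G_j(z)\le\|z\|^2+N_j$ for a martingale $N_j$, and by (8),

$$\mathbb EN_j^2\le\sum_{i<j}\mathbb E\langle z,\tilde H_iz_{i+1}\rangle^4\le L^4\psi.$$

At each step, (i) thus fails with probability at most $L^4\psi/\eta^2$.

**Condition (ii).** Let $e_j(z)=\|\Sigma^{1/2}H_jz\|^2$. Since $G_j=H_j[\Sigma_j]$, (5) gives

$$\mathbb E[\operatorname{tr}\Sigma G_{j+1}\mid z_1,\dots,z_j]-\operatorname{tr}\Sigma G_j\le\mathbb E_z\Big[c\,1_{\Omega_j}(z)\,e_j(z)-\frac{e_j(z)}{\lambda+H_j(z)}\Big].$$

The integrand is nonpositive by (11). The identity $G_j=H_j-G_j\Sigma_jH_j$ and (10) give $d_j\le(1+\eta)^2e_j$. So on the set $D_j$ where (i) holds and (ii) fails,

$$\frac{e_j(z)}{\lambda+H_j(z)}\ge\frac{(1-\eta)\,d_j(z)}{(1+\eta)^2(1+\eta+t\,d_j(z))}\ge\frac\eta{2t}.$$

The potential $\operatorname{tr}\Sigma G_j$ is nonnegative and starts at a value at most $1$. Hence $\sum_{j<m}\mathbb P(z\in D_j)\le2t/\eta$. Dividing by $m$ completes the proof. ∎

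### C.2 Applying the lemma after $k$ samples

Condition on the first $k$ samples. We may assume $A_k<\infty$. Put $m=n-k\ge\epsilon^{-29}/2$, $\eta=\epsilon/10$ and $\psi_0=\epsilon^{22}$. Let

$$u=P_k^{1/2}x,\qquad r=\langle\hat w_k,x\rangle-y.$$

By (7), each $w$ with $J_n(w)<\infty$ can be written as $\hat w_k+P_k^{1/2}h$ with $\|h\|^2=J_k(w)-A_k$. Its residual is $\langle h,u\rangle+r$, and

$$D:=J_n(w)-A_k=\|h\|^2+\lambda^{-1}\sum_{i>k}(\langle h,u_i\rangle+r_i)^2.$$

Let $v_0$ and $r_0^2$ be $(1-\eta)$-quantiles of $\lambda+\|u\|^2$ and $r^2$. Let $\chi$ be the indicator that neither quantile is exceeded, so that $\mathbb E\chi\ge1-2\eta$. For a fixed $s>0$, define

$$\Psi=m\,\mathbb E[\chi\chi'\langle u,u'\rangle^4],\qquad v=\max\{v_0,(\Psi/\psi_0)^{1/4},s\},$$

where primes denote independent copies.

We apply Lemma 1 with ridge parameter $\lambda/((1+\eta)v)$, with $L=200\epsilon^{-4}$, and with

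$$z=\frac{\chi\cdot(u,\beta r)}{\sqrt{(1+\eta)v}},\qquad\beta^2r_0^2=v(\psi_0/m)^{1/4}.$$

If $r_0=0$, we omit the last coordinate. The norm condition holds because $(\psi_0/m)^{1/4}\le\eta$. Minkowski's inequality gives $\psi\le16\psi_0$. Hence $\mathbb E(1-\omega)\le\epsilon^3/5$ for small $\epsilon$.

By Markov's inequality, $\mathbb E_z(1-\omega)\le8\eta$ except with probability $\epsilon^2/4$. On that event the weight $\omega\chi$ has mean at least $1-\epsilon$. Evaluating (9) at $\sqrt{(1+\eta)v}\,(h,1/\beta)$ then yields

$$cm\,R_\epsilon(w)\le(1+\eta)\big(vD+r_0^2(m/\psi_0)^{1/4}\big).\tag{12}$$

### C.3 Replacing population quantities by statistics

Write $S=S^{(k)}$. The following three facts hold except with probability $O(\epsilon^3)$.

First, $\max_iS_{ii}\ge v_0$. This fails with probability at most $(1-\eta)^m$.

Second, $\sum_{i>k}r_i^2\ge\eta mr_0^2/2$. Chebyshev's inequality for the number of $i$ with $r_i^2\ge r_0^2$ bounds the failure probability by $4/(\eta m)$.

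Third, if $\Psi>\psi_0v_0^4$, then $m^{-1}\sum_{i\ne j}S_{ij}^4\ge\Psi/4$. To see this, let $U$ be the U-statistic with kernel $\chi\chi'\langle u,u'\rangle^4/v_0^4\in[0,1]$. Its mean is $\pi=\Psi/(mv_0^4)\ge\psi_0/m$. The kernel is an inner product of fourth tensor powers of norm at most one. By Cauchy–Schwarz, its conditional mean given one argument is at most $\sqrt\pi$. Hoeffding's variance formula then gives $\operatorname{Var}U\le4\pi^{3/2}/m+4\pi/m^2$, so

$$\mathbb P(U<\pi/2)\le16(m\psi_0)^{-1/2}+16(m\psi_0)^{-1}=O(\epsilon^3).$$

The first and third facts imply $v\le\max(\hat v_k,s)$.

We now absorb the last term of (12). Since $S$ is the Gram matrix of the $u_i$ plus $\lambda I$, the formula for $D$ gives $\sum_{i>k}r_i^2\le\|S\|D$. Bounding the off-diagonal part of $S$ by its Frobenius norm,

$$\|S\|\le\max_iS_{ii}+\Big(m^2\sum_{i\ne j}S_{ij}^4\Big)^{1/4}\le2\epsilon^8m^{3/4}\hat v_k.$$

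With the second fact, for small $\epsilon$,

$$r_0^2(m/\psi_0)^{1/4}\le40\epsilon^{3/2}\hat v_kD\le\eta\,\hat v_kD.$$

Since $(1+\eta)^2/c\le1+\epsilon$, inequality (12) gives $R_\epsilon(w)\le(1+\epsilon)\max(\hat v_k,s)D/m$ for all $w$. This event has probability at least $1-\epsilon^2/2$ and decreases as $s\downarrow0$. Taking the limit proves the proposition. ∎

## D Proof of Proposition 3

Rescale $x$ and $\lambda$ so that $\tau_n=1$. Below, "with high probability" means with probability tending to one for fixed $\epsilon$. Define

$$\mu_j=\inf_{\Sigma(w)>0}\frac{q_{P_j}(w)}{\Sigma(w)}.$$

For $\ell<\mu_j$, define the Lagrangian resolvent and its trace by

$$G_j(\ell)=P_j[-\ell\Sigma],\qquad\phi_j(\ell)=\lambda+\operatorname{tr}\Sigma G_j(\ell).$$

Then $G_{j+1}(\ell)=G_j(\ell)|x_{j+1}$. The function $\phi_j(\ell)$ increases in $\ell$ and decreases in $j$. Since $0\preceq I-P_n\preceq I$ has rank at most $n$, we have $\phi_n(0)\ge\tau_n=1$.

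### D.1 A bound up to constants

**Lemma 2.** There is a constant $C_0\ge1$ such that, with high probability, $\mu_n\ge n/C_0$ and $R(w)\le C_0J_n(w)/n$ for all $w$.

*Proof.* We use the small-ball argument of Koltchinskii and Mendelson (2015). Let $c_0=(88\nu)^{-2}$, $p=\lfloor c_0n\rfloor$ and $s=\sum_{i>p}\sigma_i$. Consider the class of functions $f=\langle w,x\rangle-ty$ with $\mathbb Ef^2=1$ and $s\|w\|^2\le p$.

Split $w$ after the first $2p$ eigenvectors of $\Sigma$. Since $\sigma_{2p+1}\le s/p$, the tail part of $f$ has $L^2$ norm at most $1$. The rest of $f$ has norm at most $2$ and lies in a fixed space of dimension at most $2p+1$. The Rademacher complexity of the class is thus at most

$$\sqrt{p/n}+2\sqrt{(2p+1)/n}\le5\sqrt{c_0}.$$

The Paley–Zygmund inequality gives $\mathbb E\min(|f|,1)\ge1/(4\nu)$. By symmetrization, contraction and McDiarmid's inequality, with high probability every $f$ in the class satisfies

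$$\frac1n\sum_i\min(|f(x_i,y_i)|,1)\ge\frac1{4\nu}-11\sqrt{c_0}=\frac1{8\nu}.$$

By homogeneity, all $(w,t)$ then satisfy

$$\mathbb Ef^2\le\frac{64\nu^2}n\sum_if(x_i,y_i)^2+\frac sp\|w\|^2.$$

Assumption 2 gives $\lambda+s=O(1)$. The choices $t=0$ and $t=1$ give the two claims. ∎

Put $C_1=C_0\alpha/(\alpha-1)$ and $\gamma=\epsilon/(4C_1)$. On the event of Lemma 2, $G_n(-\gamma n)\succeq P_n/2$. Hence $\phi_j(-\gamma n)\ge1/2$ for all $j\le n$.

### D.2 Adding one sample

Call $(j,\ell)$ *admissible* if $-\gamma n\le\ell\le\min(n,\mu_j-\gamma n)$. For $k\in\mathcal K$ with $A_k<\infty$, and for $j\ge k$, define

$$\rho_j^{(k)}=\inf_{R(w)>0}\frac{J_j(w)-A_k}{R(w)}\ge0.$$

Note that $\mu_j$ is $\rho_j^{(0)}$ for the problem in which all labels are zero.

**Lemma 3.** With high probability, the following hold uniformly over admissible $(j,\ell)$ with $j<n$. Write $G=G_j(\ell)$.

(a) $\lambda+G(x_{j+1})=\phi_j(\ell)+o(1)$ and $\|\Sigma^{1/2}Gx_{j+1}\|^2=\operatorname{tr}[(\Sigma G)^2]+o(1/n)$. Also, $\operatorname{tr}[(\Sigma G)^2]=O(1/n)$.

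(b) For each $\rho\in\{\mu\}\cup\{\rho^{(k)}:k\in\mathcal K\}$, there are $\xi_j\ge0$, not depending on $\ell$, such that

$$\rho_{j+1}\le\max(\rho_j,\ell)+\frac1n+\frac{\xi_j}{\phi_j(\ell)-o(1)}.\tag{13}$$

The partial sums of $\xi_j-1$ are uniformly $o(n)$.

(c) If $k\in\mathcal K$ and $(k,0)$ is admissible, then $\hat v_k=\phi_k(0)+o(1)$.

*Proof.* (a) Admissibility gives $q_G(w)\ge\gamma n\Sigma(w)$. It also gives $\|w\|^2\le q_{P_j}(w)\le(1+1/\gamma)q_G(w)$. Therefore

$$G\preceq\frac3\gamma(I+n\Sigma)^{-1},\qquad\gamma n\,G\Sigma G\preceq G,\qquad\operatorname{tr}\Sigma G\le\frac6\gamma.$$

So Assumption 3 applies, conditionally on the first $j$ samples, to constant multiples of $G$ and $nG\Sigma G$. Take a union bound over $j$ and over a grid of values of $\ell$ that starts at $-\gamma n$ and has mesh $\sqrt{\delta_n}\,n$. The failure probability is $O(\sqrt{\delta_n})$.

For admissible $\ell$ and $\ell'$, the forms $q_{G_j(\ell)}$ and $q_{G_j(\ell')}$ agree within a factor $1+|\ell-\ell'|/(\gamma n)$. The corresponding operators $G\Sigma G$ agree within the square of this factor, because

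$$G\Sigma G=P_j^{1/2}X(I-\ell X)^{-2}P_j^{1/2},\qquad X=P_j^{1/2}\Sigma P_j^{1/2}.$$

Rounding $\ell$ down to the grid proves (a).

(b) Suppose $\rho_j$ is finite, and otherwise set $\xi_j=1$. From the first $j$ samples, choose $w$ whose ratio is at most $\rho_j+1/n$. Put $e=\langle w,x_{j+1}\rangle-y_{j+1}$ and $\xi_j=e^2/R(w)$. Conditionally, $\xi_j$ has mean $1$ and second moment at most $\nu$. Doob's inequality gives the claim about partial sums.

Let $V$ be the subspace of directions $h$ for which the linear terms of both $J_j(w+h)$ and $R(w+h)$ vanish. It is defined by two continuous linear constraints. Define $G'$ by $q_{G'}=q_G$ on $V$ and $q_{G'}=\infty$ elsewhere. Then $G'=G^{1/2}\Pi G^{1/2}$ for an orthogonal projection $\Pi$ of corank at most two. Hence $G'\preceq G$ and $\operatorname{tr}\Sigma G'\ge\operatorname{tr}\Sigma G-2/(\gamma n)$. The argument of (a) gives $\lambda+G'(x_{j+1})\ge\phi_j(\ell)-o(1)$.

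Let $h\in V$ attain (6) for $G'$ and $x_{j+1}$. Then $R(w+h)=R(w)+\Sigma(h)$. Since $q_{P_j}(h)=q_{G'}(h)+\ell\Sigma(h)$,

$$J_{j+1}(w+h)-A_k\le\Big(\rho_j+\frac1n\Big)R(w)+\ell\,\Sigma(h)+\frac{e^2}{\lambda+G'(x_{j+1})}.$$

Dividing by $R(w+h)\ge R(w)$ gives (13).

(c) Condition on the first $k$ samples. Assumption 3 and a union bound give $\max_iS_{ii}^{(k)}=\phi_k(0)+o(1)$. For $i\ne j$, Assumption 1 and Minkowski's inequality give

$$\mathbb E\big(S^{(k)}_{ij}\big)^4\le\nu\,\mathbb E\|\Sigma^{1/2}P_kx\|^4\le\nu^2\big(\operatorname{tr}[(\Sigma P_k)^2]\big)^2=O(n^{-2}).$$

So the second term in (1) is $O_{\mathbb P}(n^{-1/4})$. ∎

### D.3 Following the resolvent back to a subsample

We work on the events of Lemmas 2 and 3. The rest of the argument is deterministic, and its error terms are uniform in $A>\alpha A_n$.

**Step 1: the multiplier.** Evaluating (3) at $\hat w_n$ gives $b(A-A_n)\le T(A)\le C_0A/n$. Hence $b\le C_1/n$. The quadratic part of (3) gives $b\ge1/\mu_n>0$. Thus $\ell^*=1/b$ lies in $[n/C_1,\mu_n]$, and

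$$J_n(w)-\ell^*R(w)\ge A-\ell^*T(A)\quad\text{for all }w.\tag{14}$$

**Step 2: the subsample.** Put $\ell'=(1-\epsilon)\ell^*$ and $m'=\ell'\phi_n(\ell')\ge n/(2C_1)$. Let $k$ be the smallest element of $\mathcal K$ with $n-k\le m'$, which exists for small $\epsilon$. By continuity, some $\ell\in(0,\ell']$ satisfies $\ell\,\phi_n(\ell)=n-k$. Set $v=\phi_n(\ell)\ge1$ and

$$\ell_j=(j-k)/v,\qquad k\le j\le n.$$

Then $\ell_k=0$, $\ell_n=\ell\le n$, and $\mu_n-\ell_n\ge\ell^*-\ell\ge4\gamma n$.

**Step 3: the trace is constant along this line.** We claim that

$$\mu_j-\ell_j\ge3\gamma n,\qquad p_j:=\phi_j(\ell_j)=v+o(1)\qquad(k\le j\le n).\tag{15}$$

We use backward induction, starting from $p_n=v$. The pair $(i,-\gamma n)$ is always admissible, so (13) gives $\mu_{i+1}\le\mu_i+o(n)$ for every $i$. Suppose the gap bound in (15) holds at all indices above $j$. Then $(i,\ell_i)$ and $(i,\ell_{i+1})$ are admissible for $j\le i<n$.

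Put $\theta_i=\operatorname{tr}[(\Sigma G_i(\ell_i))^2]=O(1/n)$. By (5), raising the multiplier from $\ell_i$ to $\ell_{i+1}$ increases $\phi_i$ by $\theta_i/v+O(n^{-2})$. By Lemma 3(a), adding $x_{i+1}$ then decreases it by $\theta_i/p_i+o(1/n)$. Therefore

$$p_{i+1}-p_i=\theta_i\Big(\frac1v-\frac1{p_i}\Big)+o(1/n).$$

Since $p_i,v\ge1$, this gives

$$(1-O(1/n))\,|p_i-v|\le|p_{i+1}-v|+o(1/n).$$

Iterating from $p_n=v$ shows that $p_i=v+o(1)$ for $j\le i\le n$, with an error that does not depend on $j$. Summing (13) for $\mu$ now gives

$$\mu_n-\mu_j\le(n-j)/v+o(n)=\ell_n-\ell_j+o(n).$$

Hence $\mu_j-\ell_j\ge4\gamma n-o(n)$, which closes the induction.

**Step 4: the slope.** At $j=k$, (15) and Lemma 3(c) give $\mu_k\ge3\gamma n$ and $\hat v_k=v+o(1)$. Assumption 2 gives $\mu_0=1/\sigma_1=o(n)$, so $k\ne0$. The minimality of $k$ then implies $n-k\ge m'-\epsilon n-1$. Since $\phi_n$ is increasing,

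$$\ell\ge\frac{n-k}{\phi_n(\ell')}=\ell'\,\frac{n-k}{m'}\ge(1-\epsilon)(1-3C_1\epsilon)\,\ell^*.$$

Therefore $\hat v_k/(n-k)=(1+o(1))/\ell\le(1+C\epsilon)\,b$.

**Step 5: the intercept.** We find $w$ with $J_n(w)-\ell^*R(w)\le A_k$. If $R(\hat w_k)=0$, then $w=\hat w_k$ works almost surely.

Otherwise $\rho_k^{(k)}=0=\ell_k$. Let $j$ be the last index in $[k,n]$ with $\rho_j^{(k)}\le\ell_j$. Summing (13) from $j$ onward and using (15),

$$\rho_n^{(k)}\le\ell_j+(n-j)/v+o(n)=\ell+o(n)<\ell^*.$$

So the required $w$ exists. By (14), $A-\ell^*T(A)\le A_k$, which is the inequality $b(A-A_k)\le T(A)$. ∎

## E Proof of Theorem 1

**Part (a).** Apply Proposition 2 and a union bound over the at most $2/\epsilon$ elements of $\mathcal K$.

**Part (b).** The upper bound follows from Proposition 3. Cauchy–Schwarz and Assumption 1 give $R_\epsilon(w)\ge(1-\sqrt{\nu\epsilon})R(w)$. Since $\widehat T_\epsilon$ is nondecreasing, part (a) gives the lower bound for every $A\ge A_n$.

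**Part (c).** Keep the normalization $\tau_n=1$. We first show that $A_n/n=O_{\mathbb P}(\mathbb Ey^2)$. Fix one value of $\gamma$ as in Appendix D, and define

$$A_j'=\min_w\{J_j(w)+\gamma n\Sigma(w)\}\ge A_j,$$

with minimizer $w_j'$. By (6), $A_{j+1}'-A_j'=e_j^2/\pi_j$. Here $e_j$ is the residual of $w_j'$ on sample $j+1$, and $\pi_j=\lambda+\langle x_{j+1},G_j(-\gamma n)x_{j+1}\rangle$.

By Lemmas 2 and 3(a), all $\pi_j$ are at least $1/3$ with high probability. The conditional mean of $e_j^2$ is $R(w_j')\le2\mathbb Ey^2+2A_j'/(\gamma n)$. Hence $a_j=\mathbb E[A_j'\,;\ \pi_i\ge1/3\text{ for all }i<j]$ satisfies

$$a_0=0,\qquad a_{j+1}\le\Big(1+\frac6{\gamma n}\Big)a_j+6\,\mathbb Ey^2.$$

So $a_n=O(n\,\mathbb Ey^2)$, and Markov's inequality proves the claim.

Lemma 2 now gives $R(\hat w_n)=O_{\mathbb P}(\mathbb Ey^2)$. Together with (7), it also gives, for every $\alpha>1$,

$$\sqrt{T(\alpha A_n)}\le\sqrt{R(\hat w_n)}+\sqrt{C_0(\alpha-1)A_n/n}.$$

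Apply part (b) with $(1+\alpha)/2$ in place of $\alpha$. With probability at least $1-\epsilon-o(1)$,

$$(1-\sqrt{\nu\epsilon})\,R(\hat w_n)\le\widehat T_\epsilon(A_n)\le\widehat T_\epsilon(\alpha A_n)\le(1+C\epsilon)\,T(\alpha A_n).$$

The last inequality is trivial when $A_n=0$. Let $n\to\infty$, then $\epsilon\to0$, and finally $\alpha\downarrow1$. ∎
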